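# Bridging Estimated and Exact LLM Scores: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Bridge` method of Maia Polo et al. measures how an LLM judge departs from human raters. It recovers a latent judge score for each of $n$ items and uses these scores in an ordinal regression of the human ratings. Its main theorem says that the fitted parameters are asymptotically normal with inverse Fisher covariance, whether the scores are exact or are estimated from $m_n$ judgments per item with $n/m_n\to0$. We give a short, self-contained proof under a subset of the original assumptions. A deterministic inequality replaces the limit theory for the scores, and convexity removes the separate consistency argument. The only asymptotic tools are the i.i.d. law of large numbers, the i.i.d. central limit theorem, Slutsky's lemma and the delta method.

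## 1 Introduction

Large language models (LLMs) now grade much of the text that human annotators used to grade, so it matters where the two disagree. Maia Polo, Wang, Yurochkin, Xu, Banerjee and Sun [7] address this with `Bridge`, a two-stage estimator whose coefficients describe the disagreement. Their tests and confidence intervals rest on the asymptotic normality theorem in Section 3.3 of their paper.

The theorem is not a textbook case of maximum likelihood, because the first stage fits a growing number of parameters jointly under a nonsmooth, nonconvex loss. The proof in [7] derives a limit law for that fit by linearizing sign functions. It then proves consistency of the second stage by a uniform law of large numbers and an argmax theorem, and carries the first-stage limit through the likelihood equations. We show that one only needs the total squared error of the first stage to vanish, and that this follows from triangle inequalities.

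This note makes two contributions:

1. **Bounding the first-stage error directly.** The error of each latent score is at most a constant times the sum of that item's sampling error and the average sampling error. The bound is deterministic and holds for all sample sizes.
2. **Proving the full theorem by convexity.** After a change of coordinates, one expansion gives existence, consistency and normality together. The estimated scores enter through one application of Cauchy–Schwarz. We add no boundedness or moment assumption on the covariates.

### 1.1 Related work

Convexity has long been used to shorten proofs of asymptotic normality; see Haberman [5], Niemiro [8], and Hjort and Pollard [6]. Our last step is a gradient version of the "nearness of argmins" lemma in [6]. Concavity of the ordinal log-likelihood is due to Pratt [9] and Burridge [3], and the factorization we use to check it is standard. The bound on the variation of the logistic density in (2) below is the property behind Bach's self-concordant analysis [1]. None of these ideas is ours, but each takes only a few lines and we prove what we need.

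Another line of work studies regression on machine-generated variables. For a linear second stage, Battaglia et al. [2] show that vanishing measurement error can shift the limit but does not inflate its variance. Appendix B adapts this observation. Normal limits have also been obtained for other models of LLM judges [4, 10].

These works do not treat the joint absolute-deviation fit of `Bridge`. We know of no proof of its main theorem other than the one in [7].

## 2 Problem setup

Item $i$ consists of a prompt $I_i$ and an output $O_i$, and receives a human rating $Y_i\in\{0,\dots,K\}$. The pair $(I_i,O_i)$ determines a covariate $X_i\in\mathbb R^d$, a latent judge score $Z_i\in\mathbb R$, and the probability $p_{ik}$ that the judge assigns rating $k$. In [7], $Y_i$ and $Z_i$ are written $Y_i^h$ and $Z_i^{l,*}$.

We write $\sigma(t)=1/(1+e^{-t})$ and use $|\cdot|$ for the Euclidean and operator norms. The notation $a\lesssim b$ means $a\le Cb$ for a nonrandom constant $C$ that does not depend on $i$, $n$ or $m_n$.

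## 3 The `Bridge` estimator

### 3.1 Statistical model and fitting

**The model.** For cutoffs $\alpha_1<\dots<\alpha_K$, with $\alpha_0=-\infty$ and $\alpha_{K+1}=\infty$, let
$$p_k(\alpha,z)=\sigma(\alpha_{k+1}-z)-\sigma(\alpha_k-z),\qquad k=0,\dots,K.$$
The judge follows $p_{ik}=p_k(\eta^*,Z_i)$, where $\eta^*\in\Theta_\eta=\{\eta:0=\eta_1<\dots<\eta_K\}$. For $\theta=(\alpha,\beta,\gamma)$ with $\beta\neq0$ and $\gamma\in\mathbb R^d$, put $l_k(\theta;z,x)=p_k\big(\alpha,(z-\gamma^\top x)/\beta\big)$. The human ratings follow
$$\Pr(Y_i=k\mid I_i,O_i)=l_k(\theta^*;Z_i,X_i).\tag{1}$$

**Fitting the scores.** When the $p_{ik}$ are read from the judge's log probabilities, the scores are recovered exactly and $\hat Z_i=Z_i$. Under chain-of-thought (CoT) prompting, one draws $m_n$ i.i.d. judgments of item $i$, records their empirical frequencies $\hat p_{ik}$, and takes
$$(\hat\eta,\hat Z_{1:n})\in\operatorname*{arg\,min}_{\Theta_\eta\times[-M,M]^n}Q,\qquad Q(\eta,z_{1:n})=\sum_{i=1}^n\sum_{k=0}^K|p_k(\eta,z_i)-\hat p_{ik}|.$$

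**Fitting the parameters.** The estimator $\hat\theta_n=(\hat\alpha,\hat\beta,\hat\gamma)$ maximizes
$$\ell_n(\theta)=\sum_{i=1}^n\log l_{Y_i}(\theta;\hat Z_i,X_i)$$
over a parameter space $\Theta$. In both stages, any measurable choice of optimizer is allowed.

### 3.2 Asymptotic distribution of the estimators

We begin with the first stage. Write
$$\delta_i=\hat Z_i-Z_i,\qquad \varepsilon_i=\sum_{k=0}^K|\hat p_{ik}-p_{ik}|,\qquad \bar\varepsilon=\frac1n\sum_{i=1}^n\varepsilon_i.$$
The conditions are listed in Appendix A.1.

**Proposition 3.1 (Stability of the CoT scores).** *Under Condition A.3,*
$$|\delta_i|\lesssim\varepsilon_i+\bar\varepsilon\quad\text{for every }i,\qquad\text{and hence}\qquad \mathbb E\sum_{i=1}^n\delta_i^2\lesssim\frac n{m_n}.$$
*The constants depend only on $K$ and $M$.*

Let $\mathcal I=-\mathbb E\,\nabla_\theta^2\log l_{Y_1}(\theta^*;Z_1,X_1)$ be the Fisher information. The following is the main theorem of [7], with the hypotheses we do not use removed.

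**Theorem 3.2 (Asymptotic normality).** *Assume Conditions A.1 and A.2. For CoT scores, assume in addition Condition A.3 and $n/m_n\to0$. Then*
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}),\qquad \sqrt n\begin{pmatrix}\hat\beta-\beta^*\\ \hat\gamma-\gamma^*\end{pmatrix}\xrightarrow{d}\mathcal N\big(0,\{\mathcal I^{-1}\}_{(\beta,\gamma)}\big).$$

In the coordinates $(\alpha,1/\beta,-\gamma/\beta)$ the log-likelihood is concave, so its maximizers are located by its gradient near the truth. Replacing $Z_i$ by $\hat Z_i$ moves the normalized gradient by $O_p\big((\sum_i\delta_i^2)^{1/2}\big)$, which vanishes by Proposition 3.1. Appendix A.3 gives the complete proofs.

## 4 Discussion

The two stages of `Bridge` can be analyzed separately, with the single quantity $\sum_i\delta_i^2$ passed from one to the other.

**Comparison with the original proof.** We use no first-stage limit law, subgradient expansion or inverse of a matrix of growing dimension. We also need no uniform convergence of the likelihood over $\Theta$ and no central limit theorem for the propagated error. Moreover, the first-stage limit in [7] is stated for fixed $n$ but applied uniformly over $i\le n$ as $n$ grows, which requires a further argument. Proposition 3.1 holds for every $n$, so that issue does not arise.

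**Limitations.** Like the original theorem, ours concerns correctly specified models and unsmoothed frequencies. The appendix of [7] makes a separate claim that the variance is inflated when $n/m_n\to c>0$. We do not reprove that claim, and Appendix B shows that it fails for binary ratings.

**Future work.** In the binary setting of Appendix B, $\sqrt n/m_n\to0$ already suffices. We leave open whether this remains true for $K\ge2$.

## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4:384–414, 2010.

[2] L. Battaglia, T. Christensen, S. Hansen and S. Sacher. Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585, 2024.

[3] J. Burridge. A note on maximum likelihood estimation for regression models using grouped data. *Journal of the Royal Statistical Society B* 43:41–45, 1981.

[4] Z. Cai, Y. Fan, S. Chen and J.-H. Du. DIAL: Position-debiased LLM judges with adaptive human preference calibration. arXiv:2609.31215, 2026.

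[5] S. J. Haberman. Concavity and estimation. *Annals of Statistics* 17:1631–1661, 1989.

[6] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

[7] F. Maia Polo, X. Wang, M. Yurochkin, G. Xu, M. Banerjee and Y. Sun. Bridging human and LLM judgments: Understanding and narrowing the gap. *Advances in Neural Information Processing Systems* 38, 2025. arXiv:2508.12792.

[8] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics* 20:1514–1533, 1992.

[9] J. W. Pratt. Concavity of the log likelihood. *Journal of the American Statistical Association* 76:103–106, 1981.

[10] M. Xu, X. Tan, J. Wu and D. Zhou. A judge-aware ranking framework for evaluating large language models without ground truth. arXiv:2601.21817, 2026.

## A Additional theoretical results and proofs

### A.1 Conditions

Each condition below is contained in the assumptions of [7, Appendix C.1].

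**Condition A.1.** The observations $(Y_i,X_i,I_i,O_i)$ are i.i.d. and satisfy (1). The parameter $\theta^*$ is an interior point of $\Theta\subseteq\{(\alpha,\beta,\gamma):\alpha_1<\dots<\alpha_K,\ \beta\ne0\}$.

**Condition A.2.** The matrix $\mathcal I$ is positive definite, and for each $\theta$ in a neighborhood of $\theta^*$,
$$\mathbb E|\nabla_\theta\log l_{Y_1}(\theta;Z_1,X_1)|^2<\infty,\qquad \mathbb E|\nabla^2_\theta\log l_{Y_1}(\theta;Z_1,X_1)|<\infty.$$

**Condition A.3.** The true judge parameters are feasible: $p_{ik}=p_k(\eta^*,Z_i)$ with $\eta^*\in\Theta_\eta$ and $|Z_i|\le M$.

We do not use the remaining assumptions of [7]. These are uniqueness of the root of the expected likelihood gradient, integrability of a mixed derivative, interiority and uniqueness of the first-stage population minimizer, and the conditions on the first-stage matrices.

### A.2 Extended Theorem 3.2

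The second stage does not depend on how the scores were obtained. They may even depend on the human ratings.

**Theorem A.4.** *Assume Conditions A.1 and A.2. For each $n$, let $\hat Z_1,\dots,\hat Z_n$ be any random variables, and suppose that $\sum_{i=1}^n(\hat Z_i-Z_i)^2\xrightarrow{p}0$. Then $\ell_n$ has a maximizer over $\Theta$ with probability tending to one, and any choice of maximizers satisfies $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$.*

### A.3 Proofs

Since $|(\log\sigma')'|=|1-2\sigma|\le1$, we have
$$\sigma'(t+h)\le e^{|h|}\sigma'(t)\qquad\text{for all }t,h\in\mathbb R.\tag{2}$$

#### A.3.1 Proposition 3.1

*Proof.* Pass to cumulative probabilities
$$F(\eta,z)=\big(\sigma(\eta_k-z)\big)_{k=1}^K,\qquad \hat F_i=\Big(\sum_{j<k}\hat p_{ij}\Big)_{k=1}^K.$$
Give $\mathbb R^K$ the norm $\|x\|=\sum_{k=0}^K|x_{k+1}-x_k|$, where $x_0=x_{K+1}=0$. It is equivalent to the Euclidean norm, and
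$$Q(\eta,z_{1:n})=\sum_i\|F(\eta,z_i)-\hat F_i\|,\qquad \varepsilon_i=\|F(\eta^*,Z_i)-\hat F_i\|.$$
Define the error of the fit, and the error due to the cutoffs alone, by
$$r_i=\|F(\hat\eta,\hat Z_i)-F(\eta^*,Z_i)\|,\qquad a_i=\|F(\hat\eta,Z_i)-F(\eta^*,Z_i)\|.$$
The minimizer of $Q$ is not improved by moving to the truth, nor by replacing the single score $\hat Z_i$ with $Z_i$. By the triangle inequality, these two facts give
$$\sum_j r_j\le2\sum_j\varepsilon_j,\qquad r_i\le a_i+2\varepsilon_i.\tag{3}$$

We make three further observations.

- **$|\delta_i|\lesssim r_i$.** As $\hat\eta_1=\eta_1^*=0$, the vector defining $r_i$ has first coordinate $\sigma(-\hat Z_i)-\sigma(-Z_i)$. This is at least $\sigma'(M)|\delta_i|$ in absolute value.
- **$a_i\lesssim r_i$.** As $\sigma$ is Lipschitz, $a_i\lesssim r_i+|\delta_i|$.
- **$a_i\lesssim a_j$ for all $i,j$.** The vector defining $a_i$ has $k$th coordinate $\int_{\eta_k^*}^{\hat\eta_k}\sigma'(t-Z_i)\,dt$. By (2), replacing $Z_i$ with $Z_j$ changes it by a factor between $e^{-2M}$ and $e^{2M}$.

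Averaging $a_i\lesssim a_j\lesssim r_j$ over $j$ and using (3) gives $a_i\lesssim\bar\varepsilon$. Hence
$$|\delta_i|\lesssim r_i\le a_i+2\varepsilon_i\lesssim\bar\varepsilon+\varepsilon_i.$$
By Cauchy–Schwarz, $n\bar\varepsilon^2\le\sum_i\varepsilon_i^2$ and
$$\mathbb E\varepsilon_i^2\le(K+1)\sum_k\frac{\mathbb E[p_{ik}(1-p_{ik})]}{m_n}\le\frac{K+1}{m_n}.$$
The second claim follows. ∎

The same proof applies if $Q$ is minimized over the compact set of cutoffs $0=\eta_1\le\dots\le\eta_K\le\infty$, where a minimizer always exists.

#### A.3.2 Theorem 3.2

For exact scores, $\sum_i\delta_i^2=0$. For CoT scores, $\sum_i\delta_i^2\xrightarrow{p}0$ by Proposition 3.1 and Markov's inequality. The second limit in Theorem 3.2 is a marginal of the first. It therefore suffices to prove Theorem A.4.

*Proof of Theorem A.4.*

**Convex coordinates.** The map $T(\alpha,\beta,\gamma)=(\alpha,1/\beta,-\gamma/\beta)$ is smooth on $\{\beta\ne0\}$ and is its own inverse. Put $\psi=T(\theta)$ and $\psi^*=T(\theta^*)$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, where $q=K+1+d$, and set
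$$w_{ik}=e_k-(0_K,Z_i,X_i),\qquad\text{so that}\qquad w_{ik}^\top\psi=\alpha_k-(Z_i-\gamma^\top X_i)/\beta .$$
Let $V_i$ contain $w_{i,Y_i}$ if $Y_i>0$, and $-w_{i,Y_i+1}$ if $Y_i<K$. The identity $\sigma(a)-\sigma(b)=\sigma(a)\sigma(-b)(1-e^{b-a})$ shows that $-\log l_{Y_i}(\theta;Z_i,X_i)$ equals
$$\rho_i(\psi)=\sum_{v\in V_i}\log(1+e^{v^\top\psi})+h_{Y_i}(\psi).$$
Here $h_0=h_K=0$, and otherwise $h_y(\psi)=-\log(1-e^{\psi_y-\psi_{y+1}})=\sum_{j\ge1}e^{j(\psi_y-\psi_{y+1})}/j$. Every term is smooth and convex on the open convex set $\{\psi_1<\dots<\psi_K\}$, and
$$\nabla\rho_i=\sum_{v\in V_i}\sigma(v^\top\psi)\,v+\nabla h_{Y_i},\qquad \nabla^2\rho_i=\sum_{v\in V_i}\sigma'(v^\top\psi)\,vv^\top+\nabla^2h_{Y_i}.\tag{4}$$

Differentiating the finite sum $\sum_kl_k=1$ once and twice shows that $\nabla_\theta\log l_{Y_i}(\theta^*;Z_i,X_i)$ has mean zero and covariance $\mathcal I$. Let $A$ be the Jacobian of $T$ at $\psi^*$, which is invertible. By the chain rule,
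$$\mathbb E\nabla\rho_i(\psi^*)=0,\qquad \operatorname{Var}\nabla\rho_i(\psi^*)=\mathbb E\nabla^2\rho_i(\psi^*)=A^\top\mathcal IA=:J\succ0.\tag{5}$$
By the chain rule and Conditions A.1–A.2, we can also fix a ball $B=\{\psi:\|\psi-\psi^*\|_1\le\tau\}\subset T(\Theta)$ at each point of which $\mathbb E|\nabla\rho_i|^2$ and $\mathbb E|\nabla^2\rho_i|$ are finite.

**An envelope.** We claim that there are i.i.d. integrable variables $D_i\ge1$ such that
$$\sigma'(v^\top\psi)\,|v|^2\le D_i\qquad\text{for all }v\in V_i,\ \psi\in B.\tag{6}$$
This is immediate if $(Z_i,X_i)$ has a finite second moment. In general, let $\psi^{j\pm}=\psi^*\pm\tau e_j$ be the vertices of $B$, and define
$$\Gamma_j(f)=\partial_j^2f(\psi^{j+})+\partial_j^2f(\psi^{j-})+\big(\partial_jf(\psi^{j+})-\partial_jf(\psi^{j-})\big)^2.$$
Given $v\in V_i$, choose $j$ with $|v_j|$ largest, and put $s_\pm=\sigma(v^\top\psi^{j\pm})$. For $\psi\in B$, the value $\sigma(v^\top\psi)$ lies between $s_-$ and $s_+$. Since $\sigma'=\sigma(1-\sigma)$,
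$$\sigma'(v^\top\psi)\le s_+(1-s_-)+s_-(1-s_+)=s_+(1-s_+)+s_-(1-s_-)+(s_+-s_-)^2.$$
Multiplying by $v_j^2$ gives $v_j^2\,\sigma'(v^\top\psi)\le\Gamma_j(f)$ for $f(\psi)=\log(1+e^{v^\top\psi})$. Both $f$ and $\rho_i-f$ are convex, so $\Gamma_j(f)\le\Gamma_j(\rho_i)$ term by term. Thus (6) holds with $D_i=1+q\sum_j\Gamma_j(\rho_i)$, which is integrable by the choice of $B$.

**The gradient with exact scores.** Fix $R>0$, take $n$ so large that $\psi^*+u/\sqrt n\in B$ whenever $|u|\le R$, and put
$$S_n(u)=\frac1{\sqrt n}\sum_i\nabla\rho_i\Big(\psi^*+\frac u{\sqrt n}\Big),\qquad \omega_{in}=\sup_{|u|\le R}\Big|\nabla^2\rho_i\Big(\psi^*+\frac u{\sqrt n}\Big)-\nabla^2\rho_i(\psi^*)\Big|.$$
We have $\omega_{1n}\to0$ by continuity, and $\omega_{1n}\lesssim D_1$ by (4) and (6). Dominated convergence gives $\mathbb E\omega_{1n}\to0$. The mean value inequality, the law of large numbers and Markov's inequality then yield
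$$\sup_{|u|\le R}|S_n(u)-S_n(0)-Ju|\le R\,\Big|\frac1n\sum_i\nabla^2\rho_i(\psi^*)-J\Big|+\frac Rn\sum_i\omega_{in}\xrightarrow{p}0.\tag{7}$$

**The gradient with estimated scores.** Define $\hat v$, $\hat\rho_i$ and $\hat S_n$ by substituting $\hat Z_i$ for $Z_i$. Then $|\hat v-v|=|\delta_i|$ for $v\in V_i$, and $h_{Y_i}$ is unchanged. With probability tending to one, $\max_i|\delta_i|\le1$. On that event, (2), (6) and $\sigma'\le1$ give, uniformly in $\psi\in B$,
$$\big|\sigma(\hat v^\top\psi)\hat v-\sigma(v^\top\psi)v\big|\lesssim|\delta_i|\big(1+\sigma'(v^\top\psi)|v|\big)\lesssim|\delta_i|\sqrt{D_i}.$$
By (4), Cauchy–Schwarz and the law of large numbers,
$$\sup_{|u|\le R}|\hat S_n(u)-S_n(u)|\lesssim\Big(\sum_i\delta_i^2\Big)^{1/2}\Big(\frac1n\sum_iD_i\Big)^{1/2}\xrightarrow{p}0.\tag{8}$$

**Locating the maximizers.** By (5) and the central limit theorem,
$$u_n:=-J^{-1}S_n(0)\xrightarrow{d}\mathcal N(0,J^{-1}).$$
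Fix $r>0$ and let $U_n=\{u:|u-u_n|\le r\}$. Since $u_n=O_p(1)$ and $R$ was arbitrary, (7) and (8) give $\hat S_n(u)=J(u-u_n)+o_p(1)$ uniformly on $U_n$. As $J\succ0$, with probability tending to one we have
$$\psi^*+U_n/\sqrt n\subset T(\Theta)\qquad\text{and}\qquad (u-u_n)^\top\hat S_n(u)>0\ \text{ for all }u\in\partial U_n.$$

Now $\hat S_n$ is the gradient of the convex function $L_n(u)=\sum_i\hat\rho_i(\psi^*+u/\sqrt n)$. On the event above, $L_n$ has positive slope where each ray from $u_n$ leaves $U_n$, so it keeps increasing along that ray. Every point of its domain outside $U_n$ is therefore strictly worse than some point of $U_n$.

The ball $U_n$ is compact and corresponds to feasible parameters. Hence $\ell_n$ attains its maximum over $\Theta$, and every maximizer satisfies $\sqrt n\,(T(\hat\theta_n)-\psi^*)\in U_n$. Since $r$ was arbitrary,
$$\sqrt n\,\big(T(\hat\theta_n)-\psi^*\big)=u_n+o_p(1).$$
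Applying the delta method with $T=T^{-1}$, we conclude that
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,AJ^{-1}A^\top)=\mathcal N(0,\mathcal I^{-1}).\qquad∎$$

## B Fewer judgments per item

This appendix is not needed for Theorem 3.2. It concerns the assertion in [7, Appendix C.2] that the limiting variance is inflated whenever $n/m_n\to c>0$. The following analogue of the linear-regression result in [2] contradicts that assertion.

**Proposition B.1.** *Assume Conditions A.1–A.3 with $K=1$, bounded $X_i$, and $|Z_i|\le M_0<M$. Let $\mathcal F$ be generated by the items and human ratings. Suppose that, given $\mathcal F$, the CoT judgments are independent with probabilities $p_{ik}$. Then the conclusion of Theorem 3.2 holds whenever $\sqrt n/m_n\to0$.*

*Proof.* The estimated scores enter the proof of Theorem A.4 only through the convergence in (8), so we verify that convergence.

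Here $Q=2\sum_i|\sigma(z_i)-\hat p_{i1}|$. Thus $\hat Z_i=\phi(\hat p_{i1})$ and $Z_i=\phi(p_{i1})$, where $\phi$ is the logit clipped to $[-M,M]$. The function $\phi$ is bounded, and smooth near $[\sigma(-M_0),\sigma(M_0)]$, so
$$\big|\delta_i-\phi'(p_{i1})(\hat p_{i1}-p_{i1})\big|\lesssim(\hat p_{i1}-p_{i1})^2.$$
Given $\mathcal F$, the $\delta_i$ are therefore independent, with $|\mathbb E[\delta_i\mid\mathcal F]|+\mathbb E[\delta_i^2\mid\mathcal F]\lesssim1/m_n$.

The derivatives of $\rho_i$ in $(\psi,Z_i)$ up to order three are uniformly bounded on $B\times[-M,M]$. Hence, for bounded $\mathcal F$-measurable vectors $G_i$,
$$\hat S_n(0)-S_n(0)=\frac1{\sqrt n}\sum_i\big(G_i\delta_i+O(\delta_i^2)\big).$$
The linear part has conditional mean $O(\sqrt n/m_n)$ and conditional variance $O(1/m_n)$. The remainder has expected norm $O(\sqrt n/m_n)$. So $\hat S_n(0)-S_n(0)=o_p(1)$. Finally, the Jacobian of $\hat S_n-S_n$ is $O(n^{-1}\sum_i|\delta_i|)=o_p(1)$ uniformly on $|u|\le R$. Together these give $\sup_{|u|\le R}|\hat S_n(u)-S_n(u)|\xrightarrow{p}0$. ∎

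For example, take $K=d=1$, $M=2$, $\theta^*=(0,1,0)$, and $Z_i,X_i$ independent and uniform on $[-1,1]$. With $\eta_1=0$ held fixed, this model meets the conditions of [7]. For $m_n=n$, so that $c=1$, the limiting covariance is still $\mathcal I^{-1}$.
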